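\documentclass[oneside,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1}\ \ }

\begin{document}
\title{A short proof of threshold optimality for dividends and financing
in a regime-switching diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a firm whose surplus is a general diffusion modulated by a finite
Markov chain. The firm pays dividends at a bounded rate and must raise costly
capital to stay solvent. Zhu and Yang showed that it is optimal to reflect the
surplus at zero and to pay at the full rate above a threshold that depends on
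the regime. We give a short proof of their theorem. The coupled
Hamilton--Jacobi--Bellman system is solved by shooting, and one comparison with
an envelope of lines gives concavity and both gradient bounds in all regimes at
once. The proof needs no dynamic programming principle, viscosity solutions,
smooth fitting or iteration over regime switches. It also removes several
hypotheses from the theorem.
\end{abstract}

\section{Introduction}
Dividend optimization for diffusions with level-dependent coefficients goes
back at least to \cite{SLG}. When the payment rate is bounded, one expects the
firm to pay nothing below some threshold and as much as possible above it.
\cite{Zhu} proves this for a constant bound, and \cite{GMRR24} for a bound that
is a concave function of the surplus. Costly capital injections are treated for
Brownian motion in \cite{LZ}.

A second line of work lets the coefficients depend on a Markov chain; see
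\cite{SC} and \cite{JP}. The latter paper stops the problem at the first change
of regime, solves it for a given terminal reward, and iterates. \cite{NPY} and
\cite{MNPY} follow this scheme for Markov additive models with capital
injections.

\cite{ZY} combine general coefficients, regime switching, bounded dividend
rates and compulsory injections, and prove that a threshold strategy is optimal.
Theirs is the only proof we know for this model. It computes the return of every
threshold strategy in the stopped problem, studies the sign of its second
derivative case by case, selects a threshold by smooth fit, and uses a further
control problem to exclude an infinite threshold. The dynamic programming
principle and two contraction mappings then lead back to the original problem.
For a single regime, \cite{GMRR26} take another route, which also allows a
level-dependent bound on the rate. They show that the value function is a
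viscosity solution, identify it with its concave envelope, and then establish
its regularity.

Our aim is a simpler proof of the full theorem of \cite{ZY}. We treat the
Hamilton--Jacobi--Bellman (HJB) system as an initial value problem with a
Lipschitz nonlinearity. Its solutions are automatically twice continuously
differentiable, so there is no free boundary to fit and no regularity to prove.
It suffices to find one that is bounded, nondecreasing and concave. The
thresholds can be read off from it, and It\^o's formula finishes the proof.

The use of envelopes to prove concavity is due to \cite{ALL}. It is applied to
dividend problems with one regime by \cite{GMRR24,GMRR26}, whose arguments are
the closest to ours, and to weakly coupled elliptic systems by \cite{LiZhou}.
Here we build the envelope only from lines whose slopes lie between zero and the
unit cost of capital, and we examine the largest gap over all regimes. This
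proves concavity, monotonicity and the constraint on the gradient together, with
no prior information about the solution. Shooting and verification are
classical; for the latter see \cite{FS}.

Section 2 describes the model. Section 3 constructs the solution of the HJB
system, Section 4 derives the optimality results, and Section 5 concludes. All
proofs are in the Appendix.

\section{Problem Formulation}
Let $W$ be a standard Brownian motion and $\xi$ an independent Markov chain with
finite state space $\cS$ and intensity matrix $(q_{ij})$. We use the usual
augmentation of the filtration that they generate. Put
$q_i=\sum_{j\ne i}q_{ij}$. In regime $i$ the surplus has drift $\mu_i(\cdot)$
and volatility $\sigma_i(\cdot)$, and the discount rate is $\delta_i>0$. Write
\[
a_i=\tfrac12\sigma_i^2,\qquad \underline\delta=\min_i\delta_i,\qquad
\Lambda_t=\int_0^t\delta_{\xi_s}\,\dif s .
\]
The following condition is assumed throughout.

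\medskip\noindent\textbf{Condition A}: For each $i\in\cS$, the functions $\mu_i$
and $\sigma_i$ are Lipschitz on $[0,\infty)$, $\sigma_i$ is positive, $\mu_i$ is
concave, and $x\mapsto\mu_i(x)-\delta_ix$ is nonincreasing.

\medskip
All of this is assumed in \cite{ZY}; the last requirement is their Condition~2.
They also assume that the coefficients are differentiable, that $\mu_i(0)\ge0$,
and that certain linear equations have bounded solutions (their Condition~1). We
do not need these three assumptions.

Fix $\bar l>0$. A strategy $\pi$ consists of a progressively measurable dividend
rate $l_t\in[0,\bar l]$ and an adapted, nondecreasing, c\`adl\`ag process $C$ of
cumulative injections, with $C_{0-}=0$. It is \emph{admissible}, written
$\pi\in\Pi$, if the controlled surplus
\begin{equation}\label{sde}
\dif X_t=(\mu_{\xi_t}(X_t)-l_t)\,\dif t+\sigma_{\xi_t}(X_t)\,\dif W_t+\dif C_t
\end{equation}
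stays nonnegative. Let $c\in[0,1)$ and $d\ge0$ be the proportional expenses of
injections and dividends. A unit of dividends is worth $k=1/(1+d)$ and a unit of
capital costs $K=1/(1-c)$, so $0<k\le K$. With $\E_{(x,i)}$ denoting expectation
given $X_{0-}=x$ and $\xi_0=i$, the return function and the value function are
\[
R_\pi(x,i)=\E_{(x,i)}\int_{[0,\infty)}e^{-\Lambda_t}(kl_t\,\dif t-K\,\dif C_t),
\qquad V(x,i)=\sup_{\pi\in\Pi}R_\pi(x,i).
\]
A return may equal $-\infty$.

\section{An Auxiliary Boundary Value Problem}\label{sec3}
For a family $v=(v_i)_{i\in\cS}$ of $C^2$ functions and for $p\in\mathbb R$,
define
\[
\cA_iv=a_iv_i''+\mu_iv_i'-\delta_iv_i+\sum_{j\ne i}q_{ij}(v_j-v_i),
\qquad H(p)=\bar l\,(k-p^+)^+ .
\]
The function $H$ is Lipschitz with values in $[0,\bar lk]$, and
$H(p)=\max_{0\le l\le\bar l}\,l(k-p)$ for $p\ge0$. The HJB system is
\begin{equation}\label{hjb}
\cA_iv+H(v_i')=0,\qquad v_i'(0)=K,\qquad i\in\cS .
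\end{equation}
It expresses $v''$ as a continuous function of $(x,v,v')$ that is globally
Lipschitz in $(v,v')$, uniformly for $x$ in bounded sets. Hence for each
$\alpha\in\mathbb R^{\cS}$ it has a unique $C^2$ solution $v^\alpha$ on
$[0,\infty)$ with $v^\alpha(0)=\alpha$. Both $v^\alpha(x)$ and $(v^\alpha)'(x)$
are continuous in $\alpha$.

To find the right $\alpha$, we first impose a second boundary condition at an
integer $n\ge1$:
\begin{equation}\label{right}
v_i'(n)=0,\qquad i\in\cS .
\end{equation}

\begin{Lemma}\label{shoot}
The problem \eqref{hjb}--\eqref{right} has a solution.
\end{Lemma}

The next lemma is the main step.

\begin{Lemma}\label{concave}
If $v$ solves \eqref{hjb}--\eqref{right}, then every $v_i$ is concave on
$[0,n]$. In particular, $0\le v_i'\le K$ there.
\end{Lemma}

We can now let $n$ tend to infinity.

\begin{Theorem}\label{halfline}
The system \eqref{hjb} has a solution $v$ on $[0,\infty)$ such that every $v_i$
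is concave, $0\le v_i'\le K$ and $v_i\le\bar lk/\underline\delta$.
\end{Theorem}

\section{The Optimality Results}\label{sec4}
Fix $v$ as in Theorem \ref{halfline}. Each $v_i$ is bounded, so
\begin{equation}\label{bstar}
b_i^*=\min\{x\ge0:\ v_i'(x)\le k\}
\end{equation}
is finite. Since $v_i'(0)=K\ge k$, we have $v_i'(b_i^*)=k$.

\begin{Definition}
The threshold strategy with levels $(b_i)\in[0,\infty)^{\cS}$ has dividend rate
$l_t=\bar l\,I\{X_t\ge b_{\xi_t}\}$. Its injection process $C$ is continuous,
starts at $0$ and increases only when $X_t=0$. We write $\pi^*$ for the
threshold strategy with levels $(b_i^*)$.
\end{Definition}

This definition makes the drift in \eqref{sde} discontinuous, so we record that
it is legitimate.

\begin{Lemma}\label{exists}
For any levels, the threshold strategy exists, is unique and is admissible.
\end{Lemma}

\begin{Theorem}\label{main}
The strategy $\pi^*$ is optimal, and
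\[
V(x,i)=R_{\pi^*}(x,i)=v_i(x),\qquad x\ge0,\ i\in\cS .
\]
In particular, $V(\cdot,i)$ is concave and twice continuously differentiable,
with $0\le V'(\cdot,i)\le\frac1{1-c}$ and
$V(\cdot,i)\le\frac{\bar l}{\underline\delta(1+d)}$.
\end{Theorem}

This solves the control problem. \cite{ZY} describe the thresholds differently,
and we check that the two descriptions agree. Fix $i$, let $T$ be the first jump
time of $\xi$, and apply the threshold strategy with all levels equal to $b$.
Set
\[
R_b(x)=\E_{(x,i)}\Big[\int_0^Te^{-\Lambda_t}(kl_t\,\dif t-K\,\dif C_t)
+e^{-\Lambda_T}V(X_T,\xi_T)\Big].
\]
Here and below, a terminal term at an infinite time is read as zero. In their
notation $R_b$ is $R_{V,\pi^{0,b}}(\cdot,i)$, and the threshold is
$b_i^V=\inf\{b\ge0:R_b'(b)\le k\}$.

\begin{Theorem}\label{same}
For each $i\in\cS$, $R_{b_i^*}=V(\cdot,i)$ and $b_i^V=b_i^*<\infty$.
\end{Theorem}

Theorems \ref{main} and \ref{same} together contain both optimality theorems of
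\cite{ZY}, numbered 4.1 and 4.2 in the arXiv version.

\section{Conclusion}
Under Condition A alone, the firm does best by injecting just enough capital to
stay solvent and paying at the full rate once the marginal value of surplus has
fallen to $1/(1+d)$. The proof of optimality uses the shape of the drift only in
Lemma \ref{concave}. There, concavity of $\mu_i$ deals with lines of slope
strictly between $0$ and $K$, and monotonicity of $\mu_i(x)-\delta_ix$ deals
with lines of slope $K$. The argument is the same for any finite number of
regimes.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX}
\subsection*{A.1 \ Proofs for Section \ref{sec3}}
If $F\in C^2[0,n]$ has a local maximum at $y$ and $F'(y)=0$, then $F''(y)\le0$.
By Taylor's formula this holds even when $y$ is an endpoint. We use it without
further comment.

\proofof{Lemma \ref{shoot}}
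Let $u^\alpha$ solve the linear system $\cA_iu=0$, $i\in\cS$, with $u(0)=\alpha$
and $u'(0)=0$. The linear map $\Phi\alpha=(u^\alpha)'(n)$ is invertible. Indeed,
suppose $\Phi\alpha=0$, and let $(y,i)$ maximize $u^\alpha_i(y)$ over
$[0,n]\times\cS$. At that point the first derivative vanishes, and the second
derivative and the coupling term are nonpositive. So
$\delta_iu_i^\alpha(y)\le0$, and $u^\alpha\le0$ on $[0,n]$. The same applies to
$-u^\alpha$, so $\alpha=0$.

The difference $v^\alpha-u^\alpha$ solves the linear system with a forcing term
bounded by $\bar lk$, and its initial data do not depend on $\alpha$. By
Gronwall's inequality, the continuous map
$\Psi(\alpha)=(v^\alpha)'(n)-\Phi\alpha$ is bounded. Thus $-\Phi^{-1}\Psi$ maps
a large closed ball into itself and has a fixed point $\alpha$, by Brouwer's
theorem. For this $\alpha$ we have $(v^\alpha)'(n)=0$.\hfill$\square$

\proofof{Lemma \ref{concave}}
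We work on $[0,n]$. An \emph{upper line} for $v_j$ is an affine function
$L\ge v_j$ with slope in $[0,K]$. Let $w_j$ be the pointwise infimum of these
lines. It is attained at every point, because the slopes range over a compact
set. The function $w_j$ is concave, nondecreasing and $K$-Lipschitz, and
$w_j\ge v_j$. We show that $w_j=v_j$ for all $j$.

Suppose instead that
\[
M=\max_{j,x}\,(w_j(x)-v_j(x))=w_i(z)-v_i(z)>0 .
\]
Take an upper line $L$ for $v_i$ with $L(z)=w_i(z)$. Let $p$ be its slope and
let $\Gamma=\{x:L(x)=v_i(x)\}$, so that $z\notin\Gamma$. Then
\begin{equation}\label{sides}
\Gamma\text{ meets }[0,z)\text{ if }p<K,\qquad
\Gamma\text{ meets }(z,n]\text{ if }p>0 .
\end{equation}
For if $p<K$ and $\Gamma$ misses $[0,z]$, then $L-v_i$ is bounded away from zero
to the left of some $z'>z$. For small $\varepsilon>0$, the function
$L(x)+\varepsilon(x-z')$ is then an upper line lying below $w_i$ at $z$, which
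is impossible. The second assertion is symmetric.

From \eqref{sides} we obtain the following rule.
\begin{quote}
$(*)$ Let $F$ be concave and nonnegative on $\Gamma$, with concavity understood
on all of $[0,n]$. Suppose that $F$ is nonincreasing if $p=K$ and nondecreasing
if $p=0$. Then $F\ge0$ near $z$.
\end{quote}
Indeed, $\Gamma$ has points on both sides of $z$ if $0<p<K$, a point to the
right of $z$ if $p=K$, and a point to the left if $p=0$.

Applying $(*)$ to $w_i-L$, which is nonpositive, shows that $w_i=L$ near $z$.
Hence $v_i-L$ has a local minimum at $z$. It also has a maximum at each
$y\in\Gamma$. We claim that $v_i'=p$ at all these points. Only endpoints need
checking. If $z=0$ or $z=n$, then \eqref{sides} forces $p=K$ or $p=0$
respectively, in agreement with the boundary conditions. If $y=0$, then
$K=v_i'(0)\le p\le K$. If $y=n$, then $0=v_i'(n)\ge p\ge0$. This proves the
claim, and therefore
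\begin{equation}\label{signs}
v_i''(z)\ge0,\qquad v_i''\le0\ \text{ on }\Gamma .
\end{equation}

Now consider
\[
G=H(p)+(p\mu_i-\delta_iL)+\sum_{j\ne i}q_{ij}(w_j-L).
\]
By Condition A and the properties of the $w_j$, this function is concave,
nonincreasing if $p=K$, and nondecreasing if $p=0$. At any point where $v_i'=p$,
equation \eqref{hjb} gives
\[
G=-a_iv_i''-(\delta_i+q_i)(L-v_i)+\sum_{j\ne i}q_{ij}(w_j-v_j).
\]
By \eqref{signs}, it follows that $G\ge0$ on $\Gamma$, whereas
\[
G(z)\le-(\delta_i+q_i)M+q_iM<0 .
\]
This contradicts $(*)$.\hfill$\square$

\proofof{Theorem \ref{halfline}}
Let $v$ solve \eqref{hjb}--\eqref{right}. We bound $v(0)$ independently of $n$,
using Lemma \ref{concave}.

Choose $i$ to maximize $v_i(n)$. Equation \eqref{hjb} at $n$ gives
$\delta_iv_i(n)\le H(0)=\bar lk$. Hence $v_j\le\bar lk/\underline\delta$ on
$[0,n]$ for all $j$.

Next choose $i$ to minimize $v_i(0)$. By the mean value theorem,
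$v_i''(y)\ge-K$ for some $y\in(0,1)$. Also $v_j(y)\ge v_i(0)\ge v_i(y)-K$ for
all $j$. Equation \eqref{hjb} at $y$ therefore gives
\[
\delta_i(v_i(0)+K)\ge\delta_iv_i(y)\ge-K\max_{[0,1]}\,(a_i+|\mu_i|+q_i).
\]

Thus the solutions $v^{\alpha_n}$ given by Lemma \ref{shoot} for $n=1,2,\dots$
have bounded initial values. Along a subsequence $\alpha_n\to\alpha$, and then
$v^{\alpha_n}\to v^\alpha$ pointwise, together with first derivatives. Concavity
and the stated bounds pass to $v^\alpha$.\hfill$\square$

\subsection*{A.2 \ Proofs for Section \ref{sec4}}
We use two standard facts. First, for continuous semimartingales, It\^o's
formula holds for $C^1$ functions with a locally Lipschitz derivative
\citep[Section VI.1]{RY}. Second, a stochastic differential equation on
$[0,\infty)$ with Lipschitz coefficients and reflection at $0$ has a unique
strong solution, which is a strong Markov process \citep[see][]{Tanaka}.

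\proofof{Lemma \ref{exists}}
The chain jumps finitely often in bounded time, so it is enough to solve
\eqref{sde} in one regime and concatenate. We drop the index $i$ and remove the
jump of the drift by a change of variable, as in \cite{Zvonkin} and \cite{LS}.
Define $\phi\in C^1$ by
\[
\phi(0)=0,\qquad
\phi'(x)=1+\frac{\bar l}{a(b)}\int_0^x(b+1-y)^+I\{y\ge b\}\,\dif y .
\]
Then $\phi'\ge1$ is Lipschitz, equals $1$ on $[0,b]$ and is constant beyond
$b+1$. The functions
\[
(\mu-\bar l\,I\{\cdot\ge b\})\phi'+a\phi''\qquad\text{and}\qquad\sigma\phi'
\]
are Lipschitz, because the two jumps at $b$ cancel (we take $\phi''$
right-continuous). Apply It\^o's formula to $\phi$ and to $\phi^{-1}$. It shows
that $(X,C)$ solves the required equation if and only if $(\phi(X),C)$ solves
the reflected equation whose drift and volatility are these two functions
composed with $\phi^{-1}$. That equation has Lipschitz
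coefficients.\hfill$\square$

\proofof{Theorem \ref{main}}
Let $\pi\in\Pi$. Let $p_s\in[0,K]$ be the average of $v_{\xi_s}'$ over
$[X_{s-},X_s]$, which is $v_{\xi_s}'(X_s)$ unless $C$ jumps at $s$. By It\^o's
formula and \eqref{hjb},
\[
\int_{[0,t]}e^{-\Lambda_s}(kl_s\,\dif s-K\,\dif C_s)
+e^{-\Lambda_t}v_{\xi_t}(X_t)=v_i(x)+N_t-U_t .
\]
Here $N$ is a local martingale starting at $0$, made up of the Brownian integral
and the compensated jumps due to $\xi$, and
\[
U_t=\int_0^te^{-\Lambda_s}\big(H(p_s)-l_s(k-p_s)\big)\,\dif s
+\int_{[0,t]}e^{-\Lambda_s}(K-p_s)\,\dif C_s .
\]
Both integrands in $U$ are nonnegative.

Let $\tau\le\infty$ be a stopping time, and let $\tau_m\uparrow\infty$ be
bounded stopping times that localize $N$. Take expectations at
$t=\tau\wedge\tau_m$ and let $m\to\infty$. Monotone convergence applies to the
injections and to $U$. Bounded convergence applies to the dividends and to the
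term in $v$. We obtain
\begin{equation}\label{identity}
\E_{(x,i)}\Big[\int_{[0,\tau]}e^{-\Lambda_s}(kl_s\,\dif s-K\,\dif C_s)
+e^{-\Lambda_\tau}v_{\xi_\tau}(X_\tau)\Big]=v_i(x)-\E_{(x,i)}U_\tau ,
\end{equation}
as an identity in $[-\infty,\infty)$. With $\tau=\infty$ it gives
$R_\pi(x,i)\le v_i(x)$.

By concavity, $v_j'(x)\le k$ exactly when $x\ge b_j^*$. So under $\pi^*$ the
rate $l_s$ maximizes $l(k-p_s)$, and the first integral in $U$ vanishes. The
second vanishes because $C$ is continuous and increases only when $X_s=0$, where
$p_s=K$. Hence $R_{\pi^*}(x,i)=v_i(x)$.\hfill$\square$

\proofof{Theorem \ref{same}}
By Theorem \ref{main} and \eqref{identity}, the function $g=v_i-R_b$ satisfies
$g(x)=\E_{(x,i)}U_T$. If $b=b_i^*$, then $U_T=0$, so $R_b=v_i$ and $R_b'(b)=k$.
It remains to show that $R_b'(b)>k$ when $b<b_i^*$.

Fix such a $b$, and put $r=\delta_i+q_i$, $\lambda(x)=\bar l\,I\{x\ge b\}$ and
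$\rho=(v_i'-k)^+$. The function $\rho$ is nonincreasing and $\rho(b)>0$. Let $Z$
be the controlled surplus with the regime frozen at $i$. Since $T$ is
independent of $Z$ and exponential with rate $q_i$,
\[
g(x)=\E_x\int_0^\infty e^{-rt}\lambda(Z_t)\rho(Z_t)\,\dif t .
\]
So $g$ is bounded and nonnegative. It is also a $C^1$, piecewise $C^2$ solution
of
\begin{equation}\label{resolvent}
a_ig''=rg-\mu_ig'+\lambda(g'-\rho),\qquad g'(0)=0 .
\end{equation}
To see this, let $u$ be any such solution and let $\theta$ be the time at which
$Z$ reaches $n$. It\^o's formula for $u$ and the strong Markov property for $g$
give $u(x)-g(x)=(u(n)-g(n))\E_xe^{-r\theta}$ on $[0,n]$. Thus $u(n)$ determines
$u(0)$, so the affine map $u(0)\mapsto u(n)$ is onto $\mathbb R$. Choosing
$u(n)=g(n)$ gives $u=g$ on $[0,n]$.

Suppose that $R_b'(b)\le k$, that is, $g'(b)\ge\rho(b)>0$. Then $b>0$. Also
$g(0)>0$, since otherwise \eqref{resolvent} would give $g=0$ on $[0,b]$. We
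follow the sign of $g''$ by differentiating the equation, a device also used in
\cite{SLG} and \cite{ZY}. Let $h$ be the right-hand side of the differential
equation in \eqref{resolvent}. Then $h(0)>0$, and $h$ is locally Lipschitz apart
from a nonnegative jump at $b$. Almost everywhere,
\[
h'+\frac{\mu_i-\lambda}{a_i}\,h=(r-\mu_i')g'-\lambda\rho' .
\]
If $h>0$ on $[0,y)$, then $g'\ge0$ there and the right-hand side is nonnegative.
So $h(x)\exp\int_0^x(\mu_i-\lambda)/a_i$ is nondecreasing on $[0,y]$, and
$h(y)>0$. As $h$ is right-continuous, it is positive everywhere. Hence $g$ is
convex with $g'(b)>0$, which contradicts its boundedness.\hfill$\square$

\end{document}
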